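\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}{L_{\theta\theta}}
\newcommand{\Lc}{L_{\theta x}}
\newcommand{\Lx}{L_{xx}}
\newcommand{\Lp}{L_\phi}
\newcommand{\Se}{\mathsf{S}_\epsilon}
\newcommand{\De}{\mathsf{D}_\epsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Optimal Complexity of Principled Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinha, Namkoong, Volpi and Duchi showed that adversarial training of a smooth loss reaches an $\epsilon$-stationary point of a Wasserstein-penalized risk after $O(\Lp\epsilon^{-4})$ inner maximizations. The constant $\Lp$ diverges as the penalty decreases to the smoothness of the loss in the data. Under the same assumptions, we reduce the leading term to $O(\sqrt{\Lt\Lp}\,\epsilon^{-3})$, where $\Lt$ is the smoothness of the loss in the parameters. For small $\epsilon$, no randomized algorithm improves on this by more than a numerical constant. A second method handles penalties very close to the threshold. Together with our lower bounds, the two methods determine, up to logarithms, the number of inner maximizations needed for all values of the smoothness constants and the penalty. They also determine the total number of loss gradients needed whenever $\Lp\ge2\Lt$.
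\end{abstract}

\section{Introduction}

Suppose we fit a parameter $\theta\in\R^d$ to data $Z=(X,Y)\sim P_0$ under a loss $\ell$, and we expect an adversary to move the features $X$ at test time. Sinha et al.~\cite{SNVD} charge the adversary $\gamma\,c(x,x_0)$ for moving $x_0$ to $x$, and they minimize
\begin{equation}\label{eq:problem}
F(\theta):=\E_{P_0}[\phi(\theta;Z)],\qquad
\phi(\theta;(x_0,y)):=\sup_{x\in\X}\{\ell(\theta;x,y)-\gamma c(x,x_0)\}.
\end{equation}
Unlabelled data correspond to a single label $y$. By duality~\cite{BM,GK}, $\gamma\rho+F(\theta)$ bounds the expected loss under every distribution within transport cost $\rho$ of $P_0$. Minimizing $F$ therefore minimizes a certificate of robustness.

The main algorithmic result of~\cite{SNVD} (Theorem~2 there, and Corollary~1 for labelled data) concerns losses whose gradients are Lipschitz with block constants $\Lt,\Lc,\Lx$, and penalties $\gamma>\Lx$. Put
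\[
\mu:=\gamma-\Lx,\qquad \kappa:=\frac{\gamma+\Lx}{\mu},\qquad \Lp:=\Lt+\frac{\Lc^2}{\mu}.
\]
Let $\sigma^2$ bound the variance of $\nabla\phi$ and let $\Delta$ bound the initial suboptimality. The theorem says that stochastic gradient descent achieves $\E\norm{\nabla F(\hat\theta)}^2\le\epsilon^2$ in $O(\Lp\sigma^2\Delta/\epsilon^4)$ steps. Each step solves the inner problem in~\eqref{eq:problem} for one example, an operation we call an \emph{attack}. More robustness means smaller $\mu$, which increases both the number of attacks and the cost of each. We ask how much of this cost is necessary.

The answer involves two quantities,
\begin{equation}\label{eq:rates}
\Se:=\min\Big\{\frac{\sqrt{\Lt\Lp}\,\sigma\Delta}{\epsilon^3},\ \frac{\Lt\sigma^2\Delta}{\epsilon^4}\Big\}
\qquad\text{and}\qquad
\De:=\frac{\sqrt{\Lt\Lp}\,\Delta}{\epsilon^2}.
\end{equation}
For $\epsilon$ below an explicit threshold, and up to logarithms, $\Se+\De$ attacks are necessary and sufficient. If we instead count gradients of $\ell$, then $\sqrt\kappa\,\Se+\De$ are sufficient, and this many are necessary when $\Lp\ge2\Lt$. Section~\ref{sec:approach} gives the algorithms. Section~\ref{sec:lower} gives the lower bounds, which hold for arbitrary randomized algorithms. Table~\ref{tab} compares the rates.

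\begin{table}[h]
\centering\small
\begin{tabular}{l|cc}
Method & Attacks & Gradients of $\ell$\\\hline
Stochastic gradient~\cite{SNVD} & $\Lp\sigma^2\Delta\epsilon^{-4}$ & $\sqrt\kappa\,\Lp\sigma^2\Delta\epsilon^{-4}$\\
SPIDER~\cite{SPIDER} & $\Lp\sigma\Delta\epsilon^{-3}$ & $\sqrt\kappa\,\Lp\sigma\Delta\epsilon^{-3}$\\
Proximal reductions~\cite{AZ,CDHS18,FSSSSW,WaS} & $\Lt\sigma^2\Delta\epsilon^{-4}+\De$ & $\sqrt\kappa\,(\Lt\sigma^2\Delta\epsilon^{-4}+\De)$\\
This paper & $\Se+\De$ & $\sqrt\kappa\,\Se+\De$
\end{tabular}
\caption{Leading terms for problem~\eqref{eq:problem}, without logarithms. Earlier methods are applied to $\phi$ and credited with an accelerated inner solver.}\label{tab}
\end{table}

\paragraph{Variance reduction and weak convexity}
Recursive gradient estimators~\cite{SARAH,SPIDER} give the rate $\epsilon^{-3}$, which is optimal under mean-square smoothness~\cite{ACDFSW}. Peng et al.~\cite{PTJ} recently proved the corresponding finite-sum lower bound for individually smooth components. These rates do not involve the weak convexity constant, as noted in~\cite{MBP}. Methods that do exploit weak convexity have rate $\epsilon^{-4}$ on streaming data~\cite{AZ,DD,WaS}. The geometric mean of the two curvature constants is known from deterministic problems~\cite{CDHS18} and from sums of $n$ functions. For sums it comes with a factor $n^{3/4}$~\cite{ZG}, or with an extra term linear in $n$ at every proximal step~\cite{LY}. With $n=\sigma^2/\epsilon^2$, neither gives the rate $\epsilon^{-3}$.

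\paragraph{Minimax optimization and adversarial training}
The complexity of nonconvex--strongly-concave problems $\min\max\E$, in which all samples share one adversarial variable, is now largely understood~\cite{LTZJ,ZYGKH,ZWY,Zhou}. In particular, Zhang et al.~\cite{ZWY} prove the lower bound $\kappa^{3/2}\epsilon^{-3}$ for zero-respecting methods under averaged smoothness. Problem~\eqref{eq:problem} has the form $\min\E\max$: each example has its own adversary, which must be computed afresh. Those results therefore do not settle it. For this form, Cheng et al.~\cite{CXZZ} analyze descent--ascent on the transport map with population gradients, and Liu et al.~\cite{LKMX} treat nonconcave inner problems by smoothing.

\section{Proposed approach}\label{sec:approach}

Our starting observation is that the adversary bends the loss in only one direction. The upward curvature of $\phi(\cdot;z)$ may be as large as $\Lp$, but its downward curvature is at most $\Lt$, for every example $z$. We show that this permits much longer steps in a recursive gradient method.

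\paragraph{Assumptions and oracles}
All norms are Euclidean, and $\X\subseteq\R^p$ is closed and convex. Passing to its affine hull, we take $\X$ to have nonempty interior. The three assumptions below are those of~\cite{SNVD}.

\begin{assumption}\label{as:cost}
For each $x_0\in\X$, the function $c(\cdot,x_0):\X\to\R_+$ is continuous, $1$-strongly convex, and zero at $x_0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For each $y$, $\nabla_\theta\ell$ is $\Lt$-Lipschitz in $\theta$ and $\Lc$-Lipschitz in $x$, while $\nabla_x\ell$ is $\Lc$-Lipschitz in $\theta$ and $\Lx$-Lipschitz in $x$. Here $\Lt>0$ and $\gamma>\Lx$.
\end{assumption}

\begin{assumption}\label{as:var}
$F$ is finite, $F(\theta^0)-\inf F\le\Delta$, and $\E\norm{\nabla\phi(\theta;Z)-\nabla F(\theta)}^2\le\sigma^2$ for all $\theta$.
\end{assumption}

\noindent Two different cross constants are allowed in~\cite{SNVD}. Both may be replaced by the smaller one, because each cross condition is equivalent to
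\begin{equation}\label{eq:mixed}
|\ell(\theta;x,y)-\ell(\theta';x,y)-\ell(\theta;x',y)+\ell(\theta';x',y)|\le\Lc\norm{\theta-\theta'}\norm{x-x'}.
\end{equation}

We measure work in two ways. An \emph{attack} at $(\theta,z)$ returns the maximizer in~\eqref{eq:problem}, together with $\phi(\theta;z)$ and $\nabla\phi(\theta;z)$. A \emph{gradient call} at $(\theta,x,y)$ returns $\ell$ and $\nabla\ell=(\nabla_\theta\ell,\nabla_x\ell)$. The cost $c$ and the set $\X$ are known, so proximal steps on $c(\cdot,x_0)$ over $\X$ are free.

Counting the iterations of an inner solver requires a bound on its initial error. Statements that use $\tO$ therefore also assume $G_0:=\E\norm{\nabla\ell(\theta^0;Z)}<\infty$. The notation hides a fixed power of $\log\Pi$, where
\[
\Pi:=3+\Lt+\Lt^{-1}+\Lc+\gamma+\mu^{-1}+\sigma+\Delta+G_0+\epsilon^{-1}.
\]
We write $K:=\Lp/\Lt$, and $C$ denotes numerical constants that may change between occurrences.

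\begin{lemma}\label{lem:curv}
Under Assumptions~\ref{as:cost} and~\ref{as:smooth}, $\nabla\phi(\theta;z)$ equals $\nabla_\theta\ell$ at the maximizer and is $\Lp$-Lipschitz in $\theta$. The function $\phi(\cdot;z)+\frac{\Lt}{2}\norm{\cdot}^2$ is convex, and $d=\nabla\phi(\theta+s;z)-\nabla\phi(\theta;z)$ satisfies
\begin{equation}\label{eq:coco}
\norm d^2\le\Lp\ip ds+2\Lt\Lp\norm s^2.
\end{equation}
\end{lemma}

\noindent The first sentence is Lemma~1 of~\cite{SNVD}, and the rest is co-coercivity. Section~\ref{pf:curv} contains the short proof.

\subsection{Optimizing the robust loss with long recursive steps}

Algorithm~\ref{alg:rec} uses the SARAH estimator of Nguyen et al.~\cite{SARAH}. The usual nonconvex analysis bounds each correction by $\Lp\norm s$, which forces a stepsize of order $1/(\Lp\sqrt n)$. We use~\eqref{eq:coco} instead. Its first term telescopes along the iterates, as in the convex analysis of~\cite{SARAH}, and its second term is of order $\Lt\Lp$ rather than $\Lp^2$. Telescoping leaves a boundary term in each epoch. We charge this term to the preceding epoch, which is why the stepsize starts small and doubles.

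\begin{algorithm}[h]
\caption{Adversarial training with recursive gradients}\label{alg:rec}
\begin{algorithmic}
\State \textsc{Input:} integers $n,J\ge1$; a routine $\hat g$ with $\norm{\hat g(\theta;z)-\nabla\phi(\theta;z)}\le\zeta$; $\theta_0\gets\theta^0$
\For{$k=0,\dots,\lceil\frac12\log_2K\rceil+J-1$}
\State $\eta_k\gets\frac1{200}\min\big\{2^k/(\Lp\sqrt n),\ 1/\Lp,\ 1/\sqrt{\Lt\Lp n}\big\}$
\State $v_0\gets$ the average of $\hat g(\theta_0;Z)$ over $n$ fresh samples
\For{$t=1,\dots,n$}
\State $\theta_t\gets\theta_{t-1}-\eta_kv_{t-1}$; draw $Z_t\sim P_0$; $v_t\gets v_{t-1}+\hat g(\theta_t;Z_t)-\hat g(\theta_{t-1};Z_t)$
\EndFor
\State start the next epoch from $\theta_n$
\EndFor
\State \textsc{Output:} $\hat\theta$ uniform among $\theta_0,\dots,\theta_{n-1}$ of an epoch chosen with probability proportional to $\eta_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence with long steps]\label{thm:rec}
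Under Assumptions~\ref{as:cost}--\ref{as:var}, Algorithm~\ref{alg:rec} satisfies
\[
\E\norm{\nabla F(\hat\theta)}^2\le\frac{600\big(\Lp+\sqrt{\Lt\Lp n}\big)\Delta}{nJ}+\frac{11\sigma^2}{n}+110n^2\zeta^2.
\]
For $0<\epsilon\le\sigma$, suitable $n,J,\zeta$ make the right side at most $\epsilon^2$ using
\[
O\Big(\frac{\sqrt{\Lt\Lp}\,\sigma\Delta}{\epsilon^3}+\frac{\Lp\Delta+\sigma^2\log(2K)}{\epsilon^2}\Big)
\]
samples and attacks. Each attack can be replaced by $\tO(\sqrt\kappa)$ gradient calls in expectation.
\end{theorem}

\noindent The proof is in Section~\ref{pf:rec}. An inner solution with suboptimality $\epsilon_{\rm in}$ gives $\zeta^2=2\Lc^2\epsilon_{\rm in}/\mu$. We need a smaller $\epsilon_{\rm in}$ than~\cite{SNVD}, but this costs only a logarithm because the inner solver converges linearly.

\subsection{Penalties near the concavity threshold}

When $K>\sigma^2/\epsilon^2$, the restriction $\eta_k\lesssim1/\Lp$ becomes the bottleneck, and we switch to implicit steps. The next lemma shows that a short implicit step on one example costs about as many gradient calls as one attack.

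\begin{lemma}\label{lem:one}
Let Assumptions~\ref{as:cost} and~\ref{as:smooth} hold. Fix $z$, $\theta_c\in\R^d$, $\zeta>0$ and $0\le\eta\le1/(2\Lt)$, and let $\theta^+$ solve $\theta^+=\theta_c-\eta\nabla\phi(\theta^+;z)$. Put $\mathcal L=\log(\Pi+\zeta^{-1}+\norm{\nabla\ell(\theta_c;z)})$. Then $\nabla\phi(\theta^+;z)$ can be computed to within $\zeta$ using $O(\sqrt{\kappa+\eta\Lp}\,\mathcal L^2)$ gradient calls, or using $O(\sqrt{1+\eta\Lp}\,\mathcal L)$ attacks.
\end{lemma}

For $\lambda\ge2\Lt$, let $P_\lambda(\bar\theta):=\argmin_\theta\{F(\theta)+\frac\lambda2\norm{\theta-\bar\theta}^2\}$. We approximate this point by running an accelerated stochastic gradient method on the average of the Moreau envelopes of the individual examples. This smoothing is the proximal average studied by Yu~\cite{Yu}, and accelerated stochastic proximal steps appear in~\cite{CCD}. Here acceleration keeps the implicit steps short, so that the term $\De$ is not multiplied by $\sqrt\kappa$.

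\begin{lemma}\label{lem:prox}
Let Assumptions~\ref{as:cost}--\ref{as:var} hold, let $\tau\in(0,\frac12]$ and $\epsilon'\in(0,\sigma]$, and put $k=\lceil C\sigma^2/\epsilon'^2\rceil$. For $\lambda\ge2\Lt$ there is a procedure $\textsc{Prox}(\bar\theta,\lambda)$ whose output $\hat P$ satisfies
\[
\E\norm{\hat P-P_\lambda(\bar\theta)}^2\le\tau^2\norm{\bar\theta-P_\lambda(\bar\theta)}^2+(\epsilon'/\lambda)^2.
\]
It draws $O(k\log(2k/\tau))$ samples and applies Lemma~\ref{lem:one} once to each, with $\eta\le1/(2\Lt k^2)$ and $\zeta=\sigma/\sqrt k$.
\end{lemma}

Algorithm~\ref{alg:prox} first runs a proximal point loop. It then makes the gradient of $F$ itself small by the recursive regularization of Allen-Zhu~\cite{AZ}; see also~\cite{FSSSSW}.

\begin{algorithm}[h]
\caption{Adversarial training with implicit steps}\label{alg:prox}
\begin{algorithmic}
\State $J\gets\lceil\log_2K\rceil$, \ $\tau\gets\frac1{3(J+1)}$, \ $\epsilon'\gets\frac{\epsilon}{13(J+1)}$, \ $T\gets\lceil4\Lt\Delta/\epsilon'^2\rceil$, \ $\lambda_j\gets2^{j+1}\Lt$
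\State \textbf{for} $t=0,\dots,T-1$ \textbf{do} $\theta^{t+1}\gets\textsc{Prox}(\theta^t,\lambda_0)$
\State draw $\bar\theta_0$ uniformly from $\theta^0,\dots,\theta^{T-1}$
\State \textbf{for} $j=0,\dots,J$ \textbf{do} $\hat P_j\gets\textsc{Prox}(\bar\theta_j,\lambda_j)$ and $\bar\theta_{j+1}\gets(\bar\theta_j+\hat P_j)/2$
\State \textsc{Output:} $\hat\theta=\hat P_J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence near the threshold]\label{thm:prox}
Let Assumptions~\ref{as:cost}--\ref{as:var} hold and let $0<\epsilon\le\min\{\sigma,\sqrt{\Lt\Delta}\}$. Algorithm~\ref{alg:prox} achieves $\E\norm{\nabla F(\hat\theta)}^2\le\epsilon^2$ with $\tO(\Lt\sigma^2\Delta\epsilon^{-4})$ samples. In expectation, it can be implemented with $\tO(\Lt\sigma^2\Delta\epsilon^{-4}+\De)$ attacks, or with $\tO(\sqrt\kappa\,\Lt\sigma^2\Delta\epsilon^{-4}+\De)$ gradient calls.
\end{theorem}

\noindent We prove the two lemmas and the theorem in Sections~\ref{pf:one}, \ref{pf:proxlem} and~\ref{pf:prox}. The number of samples depends on the penalty only through logarithms.

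\section{Lower bounds and the cost of robustness}\label{sec:lower}

We now show that the better of our two algorithms is optimal. The competing algorithm may be randomized, may query anywhere, and may know $P_0$, $c$, $\X$ and all constants. It learns about $\ell$ only through its oracle.

\begin{theorem}\label{thm:lower}
There is a numerical constant $c_0\in(0,1)$ with the following property. Fix $\Lt,\sigma,\Delta>0$, $\Lc\ge0$, $\gamma>\Lx\ge0$, and
\begin{equation}\label{eq:range}
0<\epsilon\le\min\big\{\sigma,\ c_0\sqrt{\Lt\Delta},\ c_0\sqrt{\Lt\Lp}\,\Delta/\sigma\big\}.
\end{equation}
Suppose an algorithm achieves $\E\norm{\nabla F(\hat\theta)}^2\le\epsilon^2$ on every instance, of any dimension, that satisfies Assumptions~\ref{as:cost}--\ref{as:var} with these constants and has $G_0\le\epsilon/c_0$.
\begin{enumerate}
\item[(a)] On some such instance, its expected number of attacks and gradient calls combined is at least $c_0(\Se+\De)$.
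\item[(b)] If it uses only gradient calls and $\Lp\ge2\Lt$, then on some such instance their expected number is at least $c_0(\sqrt\kappa\,\Se+\De)$.
\end{enumerate}
\end{theorem}

\noindent Section~\ref{pf:lower} gives the proof. We start from a nonconvex chain in the style of Carmon et al.~\cite{CDHS20}, and we mark its active link with a smooth gate like that of Arjevani et al.~\cite{ACDFSW}. To pass a link, the algorithm must copy the gate's value into the private parameters of a constant fraction of $n\asymp\sigma^2/\epsilon^2$ examples. Each copy travels through that example's adversary along a quadratic path of the kind used in~\cite{LTZJ,ZYGKH}. We hide the coordinates by random rotations~\cite{WoS}. Since quadratic paths have no flat regions, we also embed the instance among many decoy copies, an idea related to the block Krylov reduction of Chewi et al.~\cite{Chewi}.

Apply Theorem~\ref{thm:rec} when $K\le\sigma^2/\epsilon^2$ and Theorem~\ref{thm:prox} otherwise. In the first case $\Lp\Delta/\epsilon^2\le\Se$, and~\eqref{eq:range} gives $\sigma^2/\epsilon^2\le\Se$. This proves the following characterization.

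\begin{corollary}
In the range~\eqref{eq:range}, the minimax number of attacks is $\Se+\De$ up to logarithmic factors. If $\Lp\ge2\Lt$ or $\kappa=O(1)$, the minimax number of gradient calls is $\sqrt\kappa\,\Se+\De$ up to logarithmic factors. Both are attained with $\tO(\Se)$ samples. For all sufficiently small $\epsilon$, the minimax number of attacks is $\Theta(\sqrt{\Lt\Lp}\,\sigma\Delta/\epsilon^3)$, with no logarithmic loss.
\end{corollary}

For example, take $\Lt=\Lc=\Lx$ and $\Lx<\gamma\le2\Lx$, so that $K\asymp\kappa$. Nominal training corresponds to $\Lc=0$ and costs $\Theta(\Lt\sigma\Delta/\epsilon^3)$. As $\epsilon\to0$, robust training needs $\Theta(\sqrt\kappa)$ times as many attacks and, up to logarithms, $\kappa$ times as many gradients. The corresponding factors for SPIDER are $\kappa$ and $\kappa^{3/2}$.

\section{Discussion and future work}

For smooth losses and $\gamma>\Lx$, we have determined how the cost of minimizing the penalized risk depends on the accuracy, the noise and the penalty. The statistical certificate of~\cite[Theorem~3]{SNVD} is uniform in $\theta$, so it is unaffected by the change of training algorithm.

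Our results have limits. We do not determine the gradient complexity when the coupling is weak ($\Lp<2\Lt$) and $\kappa$ is large; there our bounds differ by up to a factor $\sqrt\kappa$. The lower bounds use labelled, high-dimensional instances. They count oracle calls, so they do not say how many samples are needed when computation is free. Finally, we do not treat penalties $\gamma\le\Lx$.

\appendix
\section{Proofs}

We abbreviate $a=\Lt$, $b=\Lc$ and $L=\Lp$, and we omit labels when they are fixed.

\subsection{Proof of Lemma~\ref{lem:curv}}\label{pf:curv}

The inner objective is $\mu$-strongly concave. Let $x,x'$ be its maximizers at $\theta,\theta'$. Adding the two quadratic growth inequalities and using~\eqref{eq:mixed} gives $\mu\norm{x-x'}\le b\norm{\theta-\theta'}$. Moreover,
\[
\ell(\theta';x)-\ell(\theta;x)\le\phi(\theta';z)-\phi(\theta;z)\le\ell(\theta';x')-\ell(\theta;x').
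\]
Hence $\nabla\phi(\theta;z)=\nabla_\theta\ell(\theta;x)$, and this gradient is $(a+b^2/\mu)$-Lipschitz.

The function $\phi+\frac a2\norm\cdot^2$ is a supremum of convex functions and is $(L+a)$-smooth. Co-coercivity gives $\norm{d+as}^2\le(L+a)\ip{d+as}{s}$, that is, $\norm d^2\le(L-a)\ip ds+aL\norm s^2$. Finally, $-a\ip ds\le a^2\norm s^2\le aL\norm s^2$. \qed

\subsection{Proof of Lemma~\ref{lem:one}}\label{pf:one}

We first record a version of the accelerated method of Ghadimi and Lan~\cite{GL} that tolerates bias. Let $H$ be $m$-strongly convex and $M$-smooth on a closed convex set, and let $\Psi$ be convex and continuous there. Let $u^\star$ minimize $\Phi=H+\Psi$ over the set, and put $\alpha=\sqrt{m/(2M)}$. Starting from $u_0=v_0$, iterate
\begin{gather*}
y_i=\frac{u_i+\alpha v_i}{1+\alpha},\qquad v_{i+1}=\argmin_v\mathcal J_i(v),\qquad u_{i+1}=(1-\alpha)u_i+\alpha v_{i+1},\\
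\mathcal J_i(v):=\alpha\big[l_i(v)+\ip{e_i}{v}+\Psi(v)\big]+\tfrac m2\big[\alpha\norm{v-y_i}^2+(1-\alpha)\norm{v-v_i}^2\big].
\end{gather*}
Here $l_i$ is the linearization of $H$ at $y_i$, and $e_i$ is the error in the gradient. All iterates stay in the set.

\begin{lemma}\label{lem:acc}
Suppose that, conditionally on the past, $e_i$ has mean of norm at most $\zeta$ and second moment at most $s^2$. Then $\mathcal V_i:=\Phi(u_i)-\Phi(u^\star)+\frac m2\norm{v_i-u^\star}^2$ satisfies
\[
\E\mathcal V_i\le2(1-\alpha/2)^i\big(\Phi(u_0)-\Phi(u^\star)\big)+\frac2m(\zeta^2+\alpha s^2).
\]
Every point $v$ on the segment $[u_i,v_i]$ has $\frac m2\norm{v-u^\star}^2\le\mathcal V_i$.
\end{lemma}

\begin{proof}
Strong convexity gives the last claim and $\mathcal V_0\le2(\Phi(u_0)-\Phi(u^\star))$. Put $\tilde v=(1-\alpha)v_i+\alpha y_i$, so that $u_{i+1}-y_i=\alpha(v_{i+1}-\tilde v)$. By smoothness and convexity,
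\[
\Phi(u_{i+1})\le(1-\alpha)\Phi(u_i)+\alpha(l_i+\Psi)(v_{i+1})+\tfrac m4\norm{v_{i+1}-\tilde v}^2.
\]
Since $\mathcal J_i$ and $H$ are $m$-strongly convex,
\[
\mathcal J_i(v_{i+1})+\tfrac m2\norm{v_{i+1}-u^\star}^2\le\mathcal J_i(u^\star)\le\alpha\Phi(u^\star)+\alpha\ip{e_i}{u^\star}+(1-\alpha)\tfrac m2\norm{v_i-u^\star}^2.
\]
The second bracket in $\mathcal J_i(v)$ is at least $\norm{v-\tilde v}^2$. Combining these three facts gives
\begin{align*}
\mathcal V_{i+1}&\le(1-\alpha)\mathcal V_i+\alpha\ip{e_i}{u^\star-v_{i+1}}-\tfrac m4\norm{v_{i+1}-\tilde v}^2\\
&\le(1-\alpha)\mathcal V_i+\alpha\ip{e_i}{u^\star-\tilde v}+\alpha^2\norm{e_i}^2/m.
\end{align*}
The conditional mean of $\ip{e_i}{u^\star-\tilde v}$ is at most $\zeta\norm{u^\star-\tilde v}\le\mathcal V_i/2+\zeta^2/m$. Take expectations and unroll the recursion.
\end{proof}

\paragraph{Gradient calls}
Let $z=(x_0,y)$. For $x\in\X$, the map $\theta\mapsto\theta_c-\eta\nabla_\theta\ell(\theta;x)$ is a $\frac12$-contraction, and its fixed point $\theta(x)$ is $2\eta b$-Lipschitz in $x$. Define
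\[
H(x)=\sup_\theta\Big\{\frac\gamma2\norm{x-x_0}^2-\ell(\theta;x)-\frac{\norm{\theta-\theta_c}^2}{2\eta}\Big\},\qquad
\Psi(x)=\gamma c(x,x_0)-\frac\gamma2\norm{x-x_0}^2,
\]
with $\theta=\theta_c$ when $\eta=0$. As a supremum of $\mu$-strongly convex functions, $H$ is $\mu$-strongly convex. Its gradient is $\gamma(x-x_0)-\nabla_x\ell(\theta(x);x)$, which is Lipschitz with constant $\gamma+\Lx+2\eta b^2\le\mu(\kappa+2\eta L)$. The function $\Psi$ is convex, nonnegative and zero at $x_0$. Hence $\Phi=H+\Psi$ has initial gap
\[
\Phi(x_0)-\min_\X\Phi\le\frac{\norm{\nabla H(x_0)}^2}{2\mu},\qquad\text{where}\quad\norm{\nabla H(x_0)}\le(1+b/a)\norm{\nabla\ell(\theta_c;z)}.
\]

The optimality condition for the minimizer $x^\star$ of $\Phi$ is also the optimality condition for the inner problem at $\theta(x^\star)$. Therefore $\nabla\phi(\theta(x^\star);z)=\nabla_\theta\ell(\theta(x^\star);x^\star)$, and so $\theta(x^\star)=\theta^+$. The map $x\mapsto\nabla_\theta\ell(\theta(x);x)$ is $2b$-Lipschitz. It thus suffices to find $x$ within $\zeta/(4b+1)$ of $x^\star$, and then $\theta(x)$ within $\zeta/(2a)$.

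Lemma~\ref{lem:acc}, started at $x_0$ with deterministic gradient errors at most $\mu\zeta/(4(4b+1))$, finds such an $x$ in $O(\sqrt{\kappa+\eta L}\,\mathcal L)$ iterations. By the same lemma, all its query points are within $e^{O(\mathcal L)}$ of $x_0$. Since $\norm{\theta(x)-\theta_c}\le(\norm{\nabla\ell(\theta_c;z)}+b\norm{x-x_0})/a$, each required approximation of $\theta(x)$ takes $O(\mathcal L)$ fixed-point steps.

\paragraph{Attacks}
If $\eta=0$, one attack suffices. Otherwise apply Lemma~\ref{lem:acc}, with exact gradients, to $\phi(\cdot;z)+\frac1{2\eta}\norm{\cdot-\theta_c}^2$. This function is $\frac1{2\eta}$-strongly convex and $(L+\frac1\eta)$-smooth, and its gradient at $\theta_c$ has norm at most $(1+b/\mu)\norm{\nabla\ell(\theta_c;z)}$. So $O(\sqrt{1+\eta L}\,\mathcal L)$ attacks locate $\theta^+$ to within $\zeta/L$, and one more gives the gradient. \qed

\paragraph{Expected logarithms}
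We have $\norm{\nabla\ell(\theta_c;Z)}\le\norm{\nabla\ell(\theta^0;Z)}+(a+b)\norm{\theta_c-\theta^0}$, and $\log^2$ is concave on $[3,\infty)$. By Jensen's inequality,
\begin{equation}\label{eq:logs}
\E\mathcal L^2=O(\log^2\Pi)\quad\text{whenever}\quad Z\sim P_0\ \text{ and }\ \zeta^{-1}+\E\norm{\theta_c-\theta^0}\le\Pi^{O(1)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rec}}\label{pf:rec}

Put $\nu=1/200$ and $\omega=\sigma^2/n+10n^2\zeta^2$. Fix an epoch $k$ and write $\eta=\eta_k$, so that $\eta L\le\nu$ and $naL\eta^2\le\nu^2$. Define
\[
A_k=\frac1n\sum_{t=0}^{n-1}\E\norm{\nabla F(\theta_t)}^2,\qquad
S_k=\frac1n\sum_{t=0}^{n-1}\E\norm{v_t}^2,\qquad
H_k=\eta L\,\E\norm{v_0}^2.
\]
Let $d_t=\nabla\phi(\theta_t;Z_t)-\nabla\phi(\theta_{t-1};Z_t)$ and $v_t^+=v_{t-1}+d_t$. Inequality~\eqref{eq:coco} with $s=-\eta v_{t-1}$ reads
\[
\norm{d_t}^2\le\tfrac{\eta L}2\big(\norm{v_{t-1}}^2-\norm{v_t^+}^2+\norm{d_t}^2\big)+2aL\eta^2\norm{v_{t-1}}^2.
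\]
Since $\eta L\le1$, it follows that $\norm{d_t}^2+\eta L\norm{v_t^+}^2\le(\eta L+4aL\eta^2)\norm{v_{t-1}}^2$. Also $\norm{v_t}^2\le(1+\frac1n)\norm{v_t^+}^2+4(n+1)\zeta^2$, and therefore
\begin{equation}\label{eq:telescope}
\norm{d_t}^2+\eta L\norm{v_t}^2\le\Big(\eta L+\frac{2\nu}n\Big)\norm{v_{t-1}}^2+n\zeta^2.
\end{equation}
Summing~\eqref{eq:telescope} over the epoch gives the first bound below. Summing it from $t+1$ to $n$ and averaging over $t=0,\dots,n-1$ gives the second:
\[
\sum_{t=1}^n\E\norm{d_t}^2\le H_k+2\nu S_k+n^2\zeta^2,\qquad
\eta L\,\E\norm{v_n}^2\le3\nu S_k+n^2\zeta^2.
\]

The error $e_t=v_t-\nabla F(\theta_t)$ is a martingale plus a term of norm at most $3n\zeta$. The martingale consists of the minibatch error, with variance at most $\sigma^2/n$, and the centered increments $d_1,\dots,d_t$. Hence
\begin{equation}\label{eq:err}
\E\norm{e_t}^2\le2H_k+4\nu S_k+2\omega\qquad(0\le t\le n).
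\end{equation}
The initial estimate of any epoch has mean squared error at most $2\omega$. Using $\eta_{k+1}\le2\eta$, we obtain
\begin{equation}\label{eq:H}
H_{k+1}\le6\eta L\big(\E\norm{v_n}^2+\E\norm{e_n}^2+2\omega\big)\le\tfrac14H_k+\tfrac1{10}S_k+\omega.
\end{equation}

Write $[A]=\sum_k\eta_kA_k$, and likewise for other sequences. Multiplying~\eqref{eq:H} by $\eta_{k+1}\le2\eta_k$ and summing gives $[H]\le2\eta_0H_0+\frac25[S]+4[\omega]$. Smoothness of $F$ gives
\[
F(\theta_{t+1})\le F(\theta_t)-\tfrac\eta2\big(\norm{\nabla F(\theta_t)}^2+(1-\nu)\norm{v_t}^2-\norm{e_t}^2\big).
\]
We sum this over all steps and use~\eqref{eq:err}:
\[
[A]+(1-5\nu)[S]\le\frac{2\Delta}n+2[H]+2[\omega]\le\frac{2\Delta}n+4\eta_0H_0+\frac45[S]+10[\omega].
\]
Since $\norm{\nabla F(\theta^0)}^2\le2L\Delta$ and $\eta_0=\nu/(L\sqrt n)$, we have $4\eta_0H_0\le16\eta_0^2L(L\Delta+\omega)\le\Delta/n+[\omega]$. Thus
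\begin{equation}\label{eq:final}
[A]+\tfrac16[S]\le3\Delta/n+11[\omega].
\end{equation}
The last $J$ stepsizes are at least $\nu/(L+\sqrt{aLn})$. Dividing~\eqref{eq:final} by $\sum_k\eta_k$ proves the first claim.

For the second claim, take $n=\lceil33\sigma^2/\epsilon^2\rceil$, $\zeta=\epsilon/(19n)$ and $J=1+\lfloor1800(L+\sqrt{aLn})\Delta/(n\epsilon^2)\rfloor$. Each epoch uses $2n$ samples and $3n$ evaluations of $\hat g$.

For the last claim, implement $\hat g$ by Lemma~\ref{lem:one} with $\eta=0$. The expected length of the trajectory is at most $n\sum_k\eta_k\sqrt{S_k}$, which is $\Pi^{O(1)}$ by~\eqref{eq:final}. So~\eqref{eq:logs} applies. \qed

\subsection{Proof of Lemma~\ref{lem:prox}}\label{pf:proxlem}

Let $h_z=\phi(\cdot;z)+\frac\lambda2\norm{\cdot-\bar\theta}^2$, $h=\E h_Z$, $P=P_\lambda(\bar\theta)$ and $M=\lambda k^2$. For a function $f$, write $f^M(u)=\min_\theta\{f(\theta)+\frac M2\norm{\theta-u}^2\}$. The functions $h_z$ and $h$ are $\frac\lambda2$-strongly convex. Their envelopes are therefore $M$-smooth and $\frac\lambda4$-strongly convex, and $P$ minimizes $h^M$. Put $H=\E h_Z^M$.

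Fix $u$, and let $u^+$ and $u_z^+$ attain the minima defining $h^M(u)$ and $h_z^M(u)$. The $M$-strongly convex function $h_z+\frac M2\norm{\cdot-u}^2$ has gradient $\xi_z=\nabla\phi(u^+;z)-\nabla F(u^+)$ at $u^+$. Consequently,
\[
M\norm{u_z^+-u^+}\le\norm{\xi_z},\qquad
0\le h_z(u^+)+\tfrac M2\norm{u^+-u}^2-h_z^M(u)\le\frac{\norm{\xi_z}^2}{2M}.
\]
Since $\nabla h_z^M(u)=M(u-u_z^+)$, the variance of $\nabla h_Z^M(u)$ is at most $\sigma^2$. Taking expectations in the second inequality gives $0\le h^M-H\le\sigma^2/(2M)$. It follows that
\begin{equation}\label{eq:sandwich}
\frac\lambda8\norm{u-P}^2-\frac{\sigma^2}{2M}\le H(u)-\min H\le\frac M2\norm{u-P}^2+\frac{\sigma^2}{2M}.
\end{equation}

The point $u_z^+$ is the point $\theta^+$ of Lemma~\ref{lem:one} for $\eta=1/(M+\lambda)$ and $\theta_c=\eta(Mu+\lambda\bar\theta)$. That lemma therefore gives $\nabla h_z^M(u)$ to within $M\eta\zeta\le\zeta$.

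The procedure \textsc{Prox} runs the method of Lemma~\ref{lem:acc} on $H$ from $\bar\theta$, with $\Psi=0$ and one fresh sample per step. Here $m=\lambda/4$, $\alpha=1/(\sqrt8k)$, $\zeta^2=\sigma^2/k$ and $s^2=4\sigma^2$. By~\eqref{eq:sandwich},
\[
\E\norm{u_i-P}^2\le8k^2(1-\alpha/2)^i\norm{\bar\theta-P}^2+\frac{C\sigma^2}{\lambda^2k}.
\]
Taking $i=O(k\log(2k/\tau))$ proves the lemma. The last sentence of Lemma~\ref{lem:acc} also shows that every center $\theta_c$ used satisfies
\begin{equation}\label{eq:centers}
\E\norm{\theta_c-\bar\theta}\le C\big(k\norm{\bar\theta-P}+\sigma/a\big).
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:prox}}\label{pf:prox}

Let $P^t=P_{\lambda_0}(\theta^t)$. The Moreau envelope $F^{\lambda_0}$ lies between $\inf F$ and $F$, and it satisfies
\[
F^{\lambda_0}(\theta^{t+1})\le F^{\lambda_0}(\theta^t)-a\norm{P^t-\theta^t}^2+a\norm{P^t-\theta^{t+1}}^2.
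\]
Summing and applying Lemma~\ref{lem:prox} gives
\begin{equation}\label{eq:phase1}
\frac{\lambda_0^2}T\sum_{t<T}\E\norm{P^t-\theta^t}^2\le\frac{4a\Delta/T+\epsilon'^2}{1-\tau^2}\le4\epsilon'^2.
\end{equation}

For the second loop, put $P_j=P_{\lambda_j}(\bar\theta_j)$. Let $r_j$ be the root mean square of $\lambda_j\norm{P_j-\bar\theta_j}=\norm{\nabla F(P_j)}$, and let $e_j$ be that of $\lambda_j\norm{\hat P_j-P_j}$. Then $r_0\le2\epsilon'$ and $e_j\le\tau r_j+\epsilon'$.

The optimality condition for $P_j$ shows that $P_j=P_{\lambda_{j+1}}((\bar\theta_j+P_j)/2)$. For $\lambda\ge2a$, the map $P_\lambda$ is Lipschitz with constant $\lambda/(\lambda-a)\le2$, so $I-P_\lambda$ is $3$-Lipschitz. Comparing the centers $(\bar\theta_j+P_j)/2$ and $\bar\theta_{j+1}$ gives
\[
r_{j+1}\le r_j+3e_j\le\Big(1+\frac1{J+1}\Big)r_j+3\epsilon'.
\]
Hence $r_j\le9(J+1)\epsilon'$ for all $j\le J$. Since $\lambda_J\ge L$, the root mean square of $\norm{\nabla F(\hat P_J)}$ is at most $r_J+e_J\le13(J+1)\epsilon'=\epsilon$.

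There are $\tO(a\Delta/\epsilon^2)$ calls to \textsc{Prox}. Each draws $\tO(k)$ samples, where $k=\tO(\sigma^2/\epsilon^2)$. The bounds~\eqref{eq:centers} and~\eqref{eq:phase1}, with those on $r_j$ and $e_j$, verify the hypothesis of~\eqref{eq:logs}. By Lemma~\ref{lem:one}, one call to \textsc{Prox} therefore uses $\tO(k\sqrt{\kappa+K/k^2})=\tO(k\sqrt\kappa+\sqrt K)$ gradient calls, or $\tO(k+\sqrt K)$ attacks, in expectation. Finally, $\sqrt K\,a\Delta/\epsilon^2=\De$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We build a normalized instance with $n$ labels and $T\ge2$ links, and we show that its gradient is large until the last link is reached. We then show that reaching that link is slow, and finally we rescale. Matrix-valued variables carry the Frobenius norm, and linear maps carry the operator norm.

\paragraph{Two quadratic paths}
For an integer $N\ge0$, let $\omega_0=\omega_N=1$ and $\omega_i=\sqrt N$ for $0<i<N$. Define $G:\R^{N+1}\to\R^N$ by $(Gx)_i=\sqrt N(\omega_ix_i-\omega_{i-1}x_{i-1})$, and put $A=I+G^\top G$. Then $A$ is tridiagonal and $\norm G\le2N$. We claim that $(A^{-1})_{N0}\ge1/23$.

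This is clear for $N=0$. Otherwise let $x=A^{-1}e_0$ and $s_i=\omega_ix_i$. Dividing row $k$ of $Ax=e_0$ by $\omega_k$ and summing rows gives
\[
N(s_i-s_{i+1})=\sum_{k>i}\frac{s_k}{\omega_k^2}\quad(0\le i<N),\qquad\sum_{k=0}^N\frac{s_k}{\omega_k^2}=1.
\]
By backward induction all $s_i$ share the sign of $s_N$, so they are positive and decreasing. Since $\sum_{k>0}\omega_k^{-2}\le2$, we get $s_i\le(1+2/N)s_{i+1}$. Thus $1\le3s_0\le3e^2s_N$, which proves the claim.

We use two choices of matrices $Q,B$ and a scalar $\delta$:
\begin{itemize}
\item[(I)] $Q=A$, $B$ is the single column $e_N$, and $n^{-1/2}\le\delta\le1$.
\item[(II)] $Q=I_{N+1}$, $B$ has first row $e_0^\top$ followed by the rows of $G$, and $n=\delta=1$.
\end{itemize}
Let $\bar x=(Q+\delta BB^\top)^{-1}e_0$ and $\bar u=B^\top\bar x$. Then $\bar x^\top Q\bar x+\delta\norm{\bar u}^2=\bar x_0$, and in both cases $\norm{\bar x}\le1$ and $\norm{\bar u}\le1$. By the Sherman--Morrison formula, the last entry $\bar u_*$ of $\bar u$ equals $(A^{-1})_{N0}/(1+\delta(A^{-1})_{NN})$ in case (I). In case (II) we have $\bar u=(A+e_0e_0^\top)^{-1}e_0$, so $\bar u_*=(A^{-1})_{N0}/(1+(A^{-1})_{00})$. In both cases $\bar u_*\ge1/46$.

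\paragraph{The normalized instance}
Let $D$ be a large integer. The parameter is $\theta=(w,V)$ with $V=(V_1,\dots,V_n)$. The adversary's variable is $X=(X_1,\dots,X_n)$, constrained by $\norm X\le2$. The entries of $w$, and the columns of the matrices $V_j$ and $X_j$, are indexed by $[T]\times[D]$. Each $X_j$ has $N+1$ rows, and each $V_j$ has as many rows as $B$ has columns. We call the indices $(t,1)$ \emph{active} and abbreviate them to $t$; the others are decoys. Let $v_{j,t}$ be the last entry of column $t$ of $V_j$.

Fix a smooth nondecreasing function $\Gamma$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Put $\psi=\Gamma\circ\Gamma\circ\Gamma$ and $\varphi(s)=8+4\arctan s$. With the convention $w_0=1$, define
\begin{align*}
h_0(w)&=-\sum_{t=1}^T\psi(w_{t-1})\varphi(w_t),&
g_t(w)&=\Gamma(w_t)\,\Gamma\Big(1-\sum_{s>t}\Gamma(4w_s)^2\Big),\\
R(w,V)&=\sum_{t=1}^{T-1}\varphi(w_{t+1})\Gamma(\pi_t(V)),&
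\pi_t(V)&=\frac1n\sum_{j=1}^n\Gamma\big(\sqrt n\,v_{j,t}/\bar u_*\big).
\end{align*}
Extend $g$ by zero on the decoys. Let $Yg=(\bar ug^\top/\sqrt n)_{j\le n}$, so that $\norm Y\le1$ and $\pi_t(Yg)=\Gamma(g_t)$. Set
\begin{align}
h(w,V)&=h_0(w)+R(w,Yg(w))-R(w,V)\nonumber\\
&=-\varphi(w_1)+\sum_{t=1}^{T-1}\varphi(w_{t+1})\big[\Gamma(\Gamma(g_t(w)))-\psi(w_t)-\Gamma(\pi_t(V))\big].\label{eq:h}
\end{align}

We record some derivative bounds. The closed support of $g_t$ lies in $\{w_t\ge\frac14,\ \sum_{s>t}\Gamma(4w_s)^2\le\frac34\}$, and these sets are pairwise disjoint. On each of them, the inner sum has gradient and Hessian of norm at most $C$. Hence $\norm g\le1$, and the first two derivatives of $g$ are bounded by $C$.

The summands of $R$ depend on disjoint groups of variables and have bounded first and second derivatives, so $\norm{\nabla^2R}\le C$. Since $\nabla_VR(w,0)=0$, we also have $\norm{\nabla_VR}\le C\norm V$. The Hessian of $h_0$ is tridiagonal with bounded entries. By the chain rule, $\norm{\nabla^2h}\le C$, while $|h|$ and $\norm{\nabla h}$ are at most $CT$.

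Let $\chi(\theta)=\Gamma(1-\norm\theta^2/R_0^2)$ be a cutoff at a radius $R_0\ge T$. For a constant $\Lambda\ge1$, define
\begin{align*}
q_j(g,V,X)&=\ip{X_j}{e_0g^\top-\delta\sqrt nBV_j}-\tfrac12\ip{X_j}{QX_j}-\tfrac12\sum_{k\ne j}\norm{X_k}^2-\tfrac12\bar x_0\norm g^2,\\
f_j(\theta,X)&=\tfrac12\norm w^2+\tfrac\Lambda2\norm V^2+\chi(\theta)h(w,V)+\tfrac\Lambda\delta\,q_j\big(\chi(\theta)g(w),V,X\big).
\end{align*}
The normalized risk is
\[
\bar F(\theta):=\frac1n\sum_j\max_{\norm X\le2}f_j(\theta,X)=\tfrac12\norm w^2+\chi h+\Lambda\mathcal D(\chi g,V),
\]
where $\mathcal D(g,V):=\frac12\norm V^2+\frac1{n\delta}\sum_j\max_{\norm X\le2}q_j(g,V,X)$. The next lemma says that $\mathcal D$ forces $V$ to copy $Yg$.

\begin{lemma}\label{lem:copy}
Let $\norm g\le1$ and $\varrho=\norm{\nabla_V\mathcal D(g,V)}$. Then $\mathcal D(g,V)\ge0=\mathcal D(g,Yg)$, and
\[
\norm{V-Yg}\le\varrho,\qquad\norm{\nabla_g\mathcal D+Y^\top\nabla_V\mathcal D}\le2\varrho^2.
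\]
\end{lemma}

\begin{proof}
We have $\mathcal D=\frac1n\sum_j\mathsf d(g,\sqrt nV_j)$, where
\[
\mathsf d(g,U)=\tfrac12\norm U^2+\frac1\delta\max_{\norm X\le2}\big\{\ip X{e_0g^\top-\delta BU}-\tfrac12\ip X{QX}\big\}-\frac{\bar x_0}{2\delta}\norm g^2
\]
is $1$-strongly convex in $U$. At $U=\bar ug^\top$ the maximizer is $\bar xg^\top$, and both $\mathsf d$ and $\nabla_U\mathsf d$ vanish. This gives all claims except the last.

For general $U$ with maximizer $X$, put $\hat U=U-\bar ug^\top$ and $\hat X=X-\bar xg^\top$. Then
\[
\nabla_U\mathsf d=\hat U-B^\top\hat X,\qquad\nabla_g\mathsf d=\hat X^\top e_0/\delta,\qquad\norm{\hat U}\le r:=\norm{\nabla_U\mathsf d}.
\]
Strong concavity gives $\norm{\hat X}^2\le-\delta\ip{\hat X}{B\hat U}$. In case (I) the right side is at most $\delta r\norm{\hat X}$. In case (II) it equals $\ip{\nabla_U\mathsf d-\hat U}{\hat U}\le r^2$. So $\norm{\hat X}\le\delta r$ in both cases, and $\xi:=\nabla_g\mathsf d+(\nabla_U\mathsf d)^\top\bar u$ has norm at most $2r$.

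If $r<1$, then $\norm X<2$, so $Q\hat X=-\delta B\hat U$. Substituting $e_0=Q\bar x+\delta B\bar u$ then gives $\xi=0$. Hence $\norm\xi\le2r^2$ for every $r$. Now average over $j$, using $\varrho^2=\frac1n\sum_jr_j^2$.
\end{proof}

\begin{lemma}\label{lem:large}
There are numerical constants $\Lambda$ and $c_1>0$, and a radius $R_0$ independent of $D$, such that $\bar F(0)-\inf\bar F\le CT$, and $\norm{\nabla\bar F(\theta)}\ge c_1$ whenever $w_T<1$ or $\norm\theta\ge R_0/2$.
\end{lemma}

\begin{proof}
The gap bound follows from $|h|\le CT$, $g(0)=0$ and Lemma~\ref{lem:copy}.

Suppose $\norm\theta<R_0/2$, so that $\chi=1$ near $\theta$, and suppose $w_T<1$. Let $\Phi_0=\frac12\norm w^2+h_0$, and let $t$ be the first active index with $w_t<1$. Since $\psi(w_{t-1})=1$, $\psi'\ge0$ and $\varphi>0$, we have $-\partial_t\Phi_0\ge\varphi'(w_t)-w_t\ge1$.

We may assume $\norm{\nabla\bar F}\le1$. In this paragraph $C$ does not depend on $\Lambda$. From $\nabla_V\bar F=\Lambda\nabla_V\mathcal D-\nabla_VR$ we get $\Lambda\varrho\le1+C(1+\varrho)$, so $\varrho\le C/\Lambda$ for large $\Lambda$. With $\mathsf J=Yg'(w)$, the chain rule gives
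\[
\nabla_w\bar F+\mathsf J^\top\nabla_V\bar F
=\nabla\Phi_0+[\,I\ \ \mathsf J^\top]\big(\nabla R(w,Yg)-\nabla R(w,V)\big)
+\Lambda g'(w)^\top\big(\nabla_g\mathcal D+Y^\top\nabla_V\mathcal D\big).
\]
By Lemma~\ref{lem:copy}, $C\norm{\nabla\bar F}\ge1-C\varrho-C\Lambda\varrho^2\ge1-C/\Lambda$. Fix $\Lambda$ so that the right side is at least $\frac12$.

Finally, $\nabla_\theta f_j$ differs from $(w,\Lambda V)$ by at most $C(T+\delta^{-1}+\sqrt n\norm B)$ everywhere. If $R_0$ is a large multiple of this quantity, then $\norm{\nabla\bar F}\ge1$ whenever $\norm\theta\ge R_0/2$.
\end{proof}

\paragraph{Progress of a randomized algorithm}
Split $w$ and each row of each $V_j$ and $X_j$ into $T$ \emph{blocks}, indexed by the sets $\{t\}\times[D]$. Each block is a copy of $\R^D$, and we write $\mathbf e$ for its active basis vector. The number $n_{\rm b}$ of blocks does not depend on $D$. Let $W$ act on the blocks by independent, uniformly random orthogonal matrices $W_i$.

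\begin{lemma}\label{lem:slow}
Let $q_*=(T-1)\lceil n/5\rceil(N+2)$, and let $D$ be large enough. Consider any randomized algorithm that adaptively queries values and gradients of the functions $f_j\circ W^\top$ and outputs $\hat\theta$. The probability that it makes fewer than $q_*$ queries and achieves $\norm{\nabla\bar F(W^\top\hat\theta)}<c_1$ is at most $1/4$.
\end{lemma}

\begin{proof}
For each $(j,t)$, arrange the $t$-th blocks of the rows of $X_j$ and $V_j$ in a path. With superscripts denoting rows, the path is $X^0,\dots,X^N,V$ in case (I), and $X^0,V^0,\dots,X^N,V^N$ in case (II). It has at least $N+2$ blocks and ends at the block containing $v_{j,t}$. Call the function obtained from $f_j$ by setting $\chi=0$ its quadratic part. This part is a linear combination of squared norms of blocks and of inner products between consecutive blocks on paths with label $j$.

We declare blocks \emph{open} by the following rule. Initially only the block of $w_1$ is open, and we are in stage $1$. In stage $t<T$, a query with label $j$ opens the next block of the path $(j,t)$, if there is one. As soon as at least $n/5$ of the paths $(\cdot,t)$ are fully open, we open all of them and the block of $w_{t+1}$, and stage $t+1$ begins. Opening the block of $w_T$ thus takes at least $q_*$ queries.

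\emph{Structure of a response.} Let $\varsigma=1/(200\sqrt n)$. Let $\mathcal E\subset\R^D$ be a subspace whose orthogonal projector satisfies $\norm{P_{\mathcal E}\mathbf e}\le\varsigma/R_0$. Put $\mathcal S_i=\mathcal E+\R\mathbf e$ for open blocks and $\mathcal S_i=\mathcal E$ for closed ones. Suppose that, in a stage $t<T$, each block $i$ of $(\theta,X)$ lies in $\mathcal S_i$. We claim that each block $i$ of $\nabla f_j(\theta,X)$ lies in $\mathcal S_i$ once the opening rule has been applied.

This holds for the quadratic part by the path structure. If $\norm\theta\ge R_0$, the rest of $f_j$ vanishes near the query. Otherwise, the active coordinate of every closed block of $\theta$ is at most $\varsigma$ in absolute value. In a neighborhood of the query we then have:
\begin{itemize}
\item $g_s=\psi(w_s)=\pi_s=0$ for $s>t$;
\item $g$ does not depend on $w_s$ for $s>t$, and $g_t=\Gamma(w_t)$;
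\item $\pi_t<1/5$.
\end{itemize}
So the summands of~\eqref{eq:h} with index at least $t$ vanish identically there. The rest of $f_j$ is thus locally a function of $\norm\theta^2$, the active coordinates of open blocks, and the active coordinate of the first block of the path $(j,t)$. That block is open after the query, which proves the claim.

\emph{Exposing the rotations.} Condition on the algorithm's random seed, and treat its output as one more query. We expose $W$ gradually over the first $q_*$ queries, starting from $\mathcal E=\{0\}$. We maintain the following invariant. The exposed information determines $\mathcal E$, the restriction of each $W_i$ to $\mathcal S_i$, and all past responses. Given this information, the $W_i$ are independent and uniform subject to those restrictions.

The next query $(\xi_i)$ is determined by the exposed information. We process its blocks one at a time. The component of $W_i^\top\xi_i$ in $\mathcal S_i$ is known. Its component in $\mathcal S_i^\perp$ has known length and a uniformly random direction; if the length is zero, we draw a direction independently. Multiply this direction by an independent chi variable with $D-\dim\mathcal S_i$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal S_i$. The result is a standard Gaussian vector in $\R^D$, independent of the past. Expose it, add it to $\mathcal E$, and expose its image under every $W_k$. This preserves the invariant, and now $W_i^\top\xi_i$ is known and lies in $\mathcal S_i$.

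After all blocks are processed, we abort if $\norm{P_{\mathcal E}\mathbf e}>\varsigma/R_0$. Otherwise we apply the opening rule and expose $W_i\mathbf e$ for the newly opened blocks. By the claim, the exposed information determines the response, so the invariant persists.

At all times $\mathcal E$ lies in the span of $n_{\rm b}q_*$ independent standard Gaussian vectors. The squared projection of $\mathbf e$ on that span has mean $n_{\rm b}q_*/D$. By Markov's inequality, we abort with probability at most $1/4$ once $D\ge4n_{\rm b}q_*R_0^2/\varsigma^2$.

Suppose we do not abort and the algorithm makes fewer than $q_*$ queries. Then the block of $w_T$ is closed when the output is processed. So $\theta=W^\top\hat\theta$ has either $\norm\theta\ge R_0$ or $|w_T|\le\varsigma$, and Lemma~\ref{lem:large} gives $\norm{\nabla\bar F(\theta)}\ge c_1$.
\end{proof}

\paragraph{Rescaling}
Assume first that $L\ge2a$, so that $b^2/\mu\ge aK/2$. Let $\beta=2\epsilon/c_1$ and let $C_1$ be a large numerical constant. In case (I) choose
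\[
n=\max\Big\{1,\Big\lfloor\frac{\sigma^2}{C_1\beta^2}\Big\rfloor\Big\},\qquad
\delta=\min\big\{1,\sqrt{K/n}\big\},\qquad
N\le\tfrac12\sqrt{\kappa-1}.
\]
In case (II) choose $N=\lfloor\sqrt K\rfloor$. In both cases $I\preceq Q\preceq\kappa I$ and $\delta\sqrt n\norm B\le3\sqrt K$. Put
\[
r_\theta=\frac{C_1\beta}{a\delta},\qquad r_x^2=\frac{\Lambda\beta r_\theta}{\delta\mu},\qquad T=\Big\lfloor\frac{\Delta}{C_1\beta r_\theta}\Big\rfloor.
\]
If $c_0$ is small, \eqref{eq:range} ensures that $T\ge2$, and then $T\asymp\delta a\Delta/\epsilon^2$. Let $\X$ be the centered ball of radius $2r_x$, let $c(x,x_0)=\frac12\norm{x-x_0}^2$, let $P_0$ be uniform on $\{(0,j):j\in[n]\}$, and let $\theta^0=0$. Define
\[
\ell(\theta;x,j)=\beta r_\theta\,f_j\big(W^\top(\theta/r_\theta,\,x/r_x)\big)+\tfrac\gamma2\norm x^2.
\]
Then $F(\theta)=\beta r_\theta\bar F(W^\top\theta/r_\theta)$. We check the assumptions, taking $C_1$ large.
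\begin{itemize}
\item We have $\norm{\nabla^2_{\theta\theta}f_j}\le C/\delta$, so $\norm{\nabla^2_{\theta\theta}\ell}\le Ca/C_1\le a$.
\item We have $\norm{\nabla^2_{\theta X}f_j}\le C(\delta^{-1}+\sqrt n\norm B)\le C\sqrt K/\delta$, so $\norm{\nabla^2_{\theta x}\ell}^2\le CaK\mu/C_1\le b^2$.
\item The eigenvalues of $\nabla^2_{xx}\ell$ lie in $[\gamma-\kappa\mu,\gamma-\mu]=[-\Lx,\Lx]$.
\item If $n=1$, the variance is zero. Otherwise we are in case (I), where the part of $\nabla_\theta f_j$ that depends on $(j,X)$ has norm at most $C(\delta^{-1}+\sqrt n)\le C\sqrt n$. The variance is then at most $C\beta^2n\le\sigma^2$.
\item The initial gap is at most $C\beta r_\theta T\le\Delta$, and $G_0=4\beta$.
\end{itemize}

An algorithm as in the theorem achieves $\norm{\nabla F(\hat\theta)}<2\epsilon=\beta c_1$ with probability at least $3/4$. By Lemma~\ref{lem:slow}, if it uses only gradient calls, it makes at least $q_*$ of them with probability at least $1/2$. For some fixed $W$, their expected number is therefore at least $q_*/2$.

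In case (I), $n\asymp\sigma^2/\epsilon^2$ and
\[
q_*\gtrsim(N+1)\min\{n,\sqrt{nK}\}\frac{a\Delta}{\epsilon^2}\asymp(N+1)\Se.
\]
In case (II), $q_*\gtrsim\sqrt K\,a\Delta/\epsilon^2=\De$. Taking $N=\lfloor\frac12\sqrt{\kappa-1}\rfloor$ in case (I), and choosing the harder of the two cases, proves part (b).

For part (a), take $N=0$ in case (I). Then $Q=I$ in both cases, so $\ell$ is quadratic in $x$ with the known Hessian $\Lx I$. One gradient call at $x=0$ determines the inner maximizer, and a second call at that point completes the attack. Thus an attack is worth at most two gradient calls, and (a) follows when $L\ge2a$.

If $L<2a$, carry out the construction for (a) with the constants $a'=a/2$ and $b'=\sqrt{a\mu/2}$, for which $L'=a=2a'$. Its surrogates $\phi(\cdot;(0,j))$ are $a$-smooth by Lemma~\ref{lem:curv}. Use them as a new loss that ignores $x$. The new instance satisfies the assumptions with the original constants and has the same $F$ and $G_0$. Either of its oracles can be simulated by one attack on the old instance. Since $\Se$, $\De$ and the range~\eqref{eq:range} change only by numerical factors, this completes the proof. \qed

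\end{document}
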